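# Synthetic continued pretraining without a teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic continued pretraining teaches a language model a small corpus by training it on text that a stronger model writes about the entities in that corpus. The theory behind it assumes a generator that can already deduce every consequence of the corpus, and it has been open whether this teacher is needed. We show that in the same mathematical model it is not. Our learner can combine only two remembered facts at a time, and it trains on its own answers to uniformly random prompts. On every corpus, it learns a $1-\varepsilon$ fraction of the deductive closure in $\log(1/\varepsilon)+O(1)$ passes over the entity pairs, however long the deductions are. On the random corpora of the original analysis we determine the scaling curve exactly. There is a critical budget below which the learner can answer almost nothing, and above which it can answer almost everything the teacher could. With $V$ entities, unfiltered self-training collapses once the hallucination rate exceeds order $1/V$. A sequential filter tolerates any independent error rate below $1/2$ at constant overhead, using an optimal $\log_2\log V+O(1)$ rounds of retraining.

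## 1 Introduction

A language model retains a fact only after meeting it in many forms, which makes a small corpus hard to learn. Yang et al. (2025a) introduced *synthetic continued pretraining* to supply the missing forms. Their algorithm, EntiGraph, asks a generator how various entities of the corpus are related and trains a model on the replies. They explain its success with a graph model. The corpus is a directed graph, training is memorization of edges, and synthetic data gradually fills in the transitive closure.

The generator in that model runs a breadth-first search of unlimited depth. It can produce every consequence of the corpus before training starts, so the theory describes a transfer from a strong reasoner to a weak one. Yang et al. leave open whether the stronger generator can be removed, so that a model writes its own data. The promise of turning compute into data efficiency depends on this, since the strongest model has no teacher.

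As an example, take a reader of a family chronicle who can join two remembered statements of the form "$x$ is an ancestor of $y$", but not three. She is quizzed on random pairs of names and memorizes each answer she finds. At first nearly every question is beyond her. A relation spanning $n$ generations needs $n-1$ particular questions to arrive in a workable order, and the obvious doubling argument uses at least $\log_2 n$ passes over all pairs. We prove that a bounded number of passes is enough.

Our contributions are the following.

- **No teacher is needed, on any corpus.** The self-taught learner trails a perfect oracle by at most an absolute constant number of passes (Theorem 1).
- **An exact scaling law.** On the random corpus of Yang et al., self-training has an all-or-nothing transition at a critical budget $\tau_c$. The limiting accuracy is their lower bound for the teacher, delayed by exactly $\tau_c$ (Theorem 2).
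- **Collapse and its remedy.** Unfiltered hallucination has threshold $1/V$ (Theorem 3). With a filter, a constant error rate costs only a constant factor, and the number of retraining rounds is optimal up to an additive constant (Theorem 4).

### 1.1 Related work

**Synthetic data and self-improvement.** Yang et al. (2025a) bound the scaling curve for a fixed teacher; see also Yang (2026). Training on a model's own deductions or documents has been studied empirically by Akyürek et al. (2024) and Yang et al. (2025b), and its degenerate outcomes by Shumailov et al. (2024). Liu et al. (2026) give guarantees for iterative self-improvement with easy-to-hard curricula. Shin et al. (2026) bound the reliability of composed pseudo-labels. Our learner has no curriculum, and we determine the number of prompts it needs.

**Random closure processes.** Karp (1990) found the size of the transitive closure of a random digraph. The closest process to ours is the polluted transitive closure of Gravner and Kolesnik (2023), which on a directed path is Catalan percolation (Archer et al., 2024). There a random set of pairs is permitted for all time. Here a prompt that arrives before its premises is lost, so their positive results do not apply. We adapt two tools from these papers: a convolution inequality, and a counting argument at an intermediate scale that goes back to Aizenman and Lebowitz (1988). Haeupler et al. (2012) study a different closure process, in which vertices take two-step random walks.

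## 2 Our method

### 2.1 Problem setup

A corpus is a loopless directed graph $G_0$ on $V$ entities. Its *deductive closure* $\mathcal R$ is the set of pairs $(x,y)$ with $x\ne y$ that are joined by a directed path. The learner's memory is a directed graph, initially $G_0$. A pair of distinct entities is **known** if it is an edge of the memory. It is **answerable** if the memory joins it by a path of length at most two.

The *random corpus* contains each ordered pair independently with probability $\lambda/V$, for a fixed $\lambda>1$. Let $\theta=\theta(\lambda)$ be the positive root of $1-\theta=e^{-\lambda\theta}$. Karp (1990) proved that $|\mathcal R|/V^2\to\theta^2$ in probability.

### 2.2 Self-EntiGraph

We repeat two steps.

**Step 1: Prompting.** Draw an ordered pair of distinct entities uniformly at random.

**Step 2: Self-training.** If the pair is answerable, add it to the memory.

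This is the procedure of Yang et al. (2025a, §6.1) with two changes. The search runs on the learner's current memory, and it stops at depth two.

We work in continuous time. Each pair has an independent rate-one Poisson clock and is prompted when its clock rings. One unit of time is one *pass*, that is, $V(V-1)$ prompts on average. Let $G_\tau$ be the memory at time $\tau$, and put

$$
\mathsf{Acc}(\tau)=\frac{|G_\tau\cap\mathcal R|}{V(V-1)},\qquad
\mathsf{Ans}(\tau)=\frac{\#\{\text{pairs answerable in }G_\tau\}}{V(V-1)} .
$$

The process is *monotone*: adding source edges or rings can only enlarge $G_\tau$. The number of prompts is concentrated, so the limits below also hold after exactly $\lfloor\tau V(V-1)\rfloor$ prompts.

## 3 Theoretical analysis of Self-EntiGraph scaling

### 3.1 Upper and lower bound for every corpus

**Theorem 1.** *There is an absolute constant $\tau_*$ such that for every corpus $G_0$, every $(x,y)\in\mathcal R\setminus G_0$ and every $\tau\ge0$,*

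$$
e^{-\tau}\le \mathbb P[(x,y)\notin G_\tau]\le e^{-(\tau-\tau_*)} .
$$

The left side is the probability that the pair was never prompted, and an oracle that answers every prompt attains it. So under any distribution of test queries on $\mathcal R$, the self-taught learner is at most $\tau_*$ passes behind the oracle. The lag does not depend on the size of the corpus or on the length of the deductions.

### 3.2 An exact formula

**Definition 1.** Run the process on the path $0\to1\to\cdots\to n$. Let $S_n$ and $T_n$ be the times at which $(0,n)$ becomes answerable and known, and let $p_n(\tau)=\mathbb P[T_n\le\tau]$. Define

$$
\chi(\lambda,\tau)=\sum_{n\ge1}\lambda^np_n(\tau),\qquad
\tau_c(\lambda)=\sup\{\tau:\chi(\lambda,\tau)<\infty\}.
$$

For instance, $p_1=1$, $p_2=1-e^{-\tau}$ and $p_3=(1-e^{-\tau})^2$.

**Theorem 2.** *Fix $\lambda>1$ and $\tau\ge0$, and write $\tau_c=\tau_c(\lambda)$. On the random corpus, as $V\to\infty$:*

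1. *If $\tau<\tau_c$, only $O_{\mathbb P}(V)$ pairs are answerable.*
2. *If $\tau>\tau_c$, all but $o_{\mathbb P}(V^2)$ pairs of $\mathcal R$ are answerable.*
3. *In probability,*
$$
\mathsf{Acc}(\tau)\longrightarrow\theta^2\left(1-e^{-\max(\tau-\tau_c,\,0)}\right).
$$

*Moreover $1/\lambda\le\tau_c(\lambda)\le\tau_*$, and $\lambda\tau_c(\lambda)\to1$ as $\lambda\to\infty$.*

In our units, the lower bound of Yang et al. for their teacher is $\theta^2(1-e^{-\tau})$. That teacher does somewhat better than this, because it also writes out the prefixes of each path. However, a pair whose target has no outgoing edge is written only when prompted. The teacher therefore misses an expected density of at least $\theta^2e^{-\lambda-\tau}-o(1)$, and its lead is at most $\tau_c+\lambda$ passes at every level of accuracy.

**Sketch of derivation.** Near a typical entity the corpus looks like a branching process, in which $\chi(\lambda,\tau)$ is the expected number of known edges leaving the root. Once this number $m$ is large, a further time $\delta$ raises it to about $\delta m^2$. Repeated squaring reaches a power of $V$ in arbitrarily little time.

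The converse is harder, because a derivation in the finite graph can wind around cycles and reuse its lemmas. We cut each derivation into simple paths. The order in time of the prompts forces each path to be derived internally, apart from a small fraction of joints. Cycles therefore cannot lower the threshold.

Appendix A proves Theorem 1, and Appendices B–D prove Theorem 2.

## 4 Hallucination and retraining rounds

A false statement by a teacher costs one false fact. A false statement by a self-taught learner becomes a premise.

**Theorem 3.** *On the random corpus, suppose that each prompt on an unanswerable pair adds that pair to the memory independently with probability $\eta=\eta_V$. Fix $\tau>0$.*

1. *If $\eta V\to0$, then $\mathsf{Acc}(\tau)$ has the limit in Theorem 2, and $|G_\tau\setminus\mathcal R|=o_{\mathbb P}(V^2)$.*
2. *If $\eta V\to\infty$, then $\mathsf{Ans}(\tau)\to1$ in probability. The learner affirms almost every pair, true or false.*

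For the remedy we train in *rounds*. The memory is frozen during a round, and accepted pairs are added at its end. A *noisy call* reports whether a pair is answerable in the frozen memory, and is wrong independently with probability $\eta$.

**Theorem 4.** *Fix $\lambda>1$, $\tau>\tau_c(\lambda)$, $\eta\in(0,1/2)$ and $\varepsilon>0$. On the random corpus there is a procedure with uniformly random prompts that uses $\log_2\log V+O(1)$ rounds and at most*

$$
\frac{\tau+o(1)}{(1-2\eta)^2}\,V^2
$$

*noisy calls in expectation. Its final memory is contained in $\mathcal R$ with probability $1-o(1)$, and satisfies $\mathbb E\,\mathsf{Ans}\ge\theta^2-\varepsilon-o(1)$.*

*Conversely, any procedure that accepts only answerable pairs needs $\log_2\log V-O(1)$ rounds to make $\mathbb E\,\mathsf{Ans}$ bounded away from zero, whatever its number of prompts.*

A majority vote reliable enough to exclude every false fact would cost a factor $\log V$. The abruptness of the transition lets us avoid it: almost every prompt is unanswerable and can be rejected cheaply. Both proofs are in Appendix E.

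## 5 Discussion

### 5.1 Limitations

These are theorems about the memorization model of Yang et al., and we report no experiments. The learner never forgets, and it can search its memory for a bridging entity. Theorem 4 needs independent errors, so it does not cover a model that repeats the same mistake. Our comparison with the teacher is in terms of $\mathsf{Acc}$, the original metric. The threshold is specific to uniformly random prompts. Finally, our proof gives a very large value for $\tau_*$.

### 5.2 Future directions

**Arbitrary corpora.** Paths are the worst case in Theorem 1. We do not know whether $S_n\to\tau_c(1)$, or whether every sufficiently deep fact in every corpus becomes answerable at a nearly deterministic time.

**Small pilot experiments.** In this model a teacher helps from the first pass, whereas self-training shows no gain in limiting accuracy until $\tau_c$. If real models behave similarly, a flat curve at a small budget would be weak evidence against self-training.

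### 5.3 Conclusion

In the model that was built to explain synthetic continued pretraining, unlimited reasoning depth in the generator can be replaced by two-step reasoning and a bounded number of additional passes. The cost is a much greater sensitivity to hallucination, which a filter removes at constant overhead when errors are independent.

## A Proof of Theorem 1

On a directed path, the status of $(i,j)$ depends only on the clocks of pairs inside $[i,j]$. For $n\ge2$ we have $T_n=S_n+\xi$, where $\xi\sim\mathrm{Exp}(1)$ is independent of $S_n$. Throughout, we use that a clock rings in a time slot of length $\delta\le1$ with probability at least $\delta/2$.

**Lemma 1.** *There are constants $t_*$ and $L_0$ such that $\mathbb P[S_n>t_*]\le n^{-20}$ for all $n\ge L_0$.*

*Proof.* Let $H(L,t)$ be the statement that $\mathbb P[S_\ell>t]\le L^{-20}$ for all $\ell\in[L,3L]$. We claim that for all large $L$ and every integer $M\in[L^9,L^{10}]$,

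$$
H(L,t)\ \Longrightarrow\ H(M,\,t+L^{-1/4}).\tag{1}
$$

Fix $n\in[M,3M]$ and work on the path $[0,n]$.

*Removing defects.* Call $[i,j]$ *bad* if $j-i\in[L,3L]$ and $(i,j)$ is not answerable at time $t$. There are at most $9L^{11}$ candidates, and disjoint intervals are independent. So 25 disjoint bad intervals exist with probability at most $(9L^{-9})^{25}\le L^{-201}$. Otherwise, a greedy choice gives at most 24 vertices that meet every bad interval. Removing them leaves at most 25 *stretches*, none of which contains a bad interval. Each step below uses fresh time slots after $t$.

*Filling the stretches.* Suppose that all pairs inside a stretch with length in $[L,K]$ are answerable, where $K\ge3L$. Take a pair $(i,j)$ in it of length $\ell\in(K,3K/2]$. At least $L$ vertices $k$ have $k-i\in[\ell/3,2\ell/3]$, and for each of them both $(i,k)$ and $(k,j)$ are answerable. If both ring in the next slot, $(i,j)$ becomes answerable. With a slot of length $L^{-1/3}$, this fails for every $k$ with probability at most $\exp(-L^{1/3}/4)$.

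After $O(\log L)$ slots, every pair of length at least $L$ inside a stretch is answerable, except with probability $L^{O(1)}\exp(-L^{1/3}/4)$. Each stretch can then be crossed along at most $L$ known edges. The longest stretch $I=[u,v]$ has at least $L^9/30$ vertices. There are known paths of length at most $30L$ from $0$ to $u$ and from $v$ to $n$.

*Crossing the defects.* Write the first of these paths as $0=a_r\to\cdots\to a_0=u$. In the first third of $I$ choose blocks $B_1<\cdots<B_r$ of $L^7$ vertices each, at distance at least $L$ from $u$ and from one another. Put $z_0=u$. We find successively $z_i\in B_i$ with $(a_i,z_i)$ known.

For $z\in B_{i+1}$ the pair $(z_i,z)$ is answerable. If

$$
(z_i,z),\qquad(a_i,z),\qquad(a_{i+1},z)
$$

ring in three successive slots of length $L^{-2}$, we may take $z_{i+1}=z$. These events are independent over $z$, so all of them fail with probability at most $e^{-L/8}$.

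We end with a vertex $z$ in the first third of $I$ such that $z=0$ or $(0,z)$ is known. Symmetrically we obtain $z'$ in the last third such that $z'=n$ or $(z',n)$ is known. At least $L^9/100$ vertices $w$ have both $(z,w)$ and $(w,z')$ answerable. If $(z,w),(0,w),(w,z'),(w,n)$ ring in four successive slots of length $L^{-2}$, then $(0,n)$ is answerable. This fails for every $w$ with probability at most $e^{-L/1600}$.

For large $L$, the time used is at most $L^{-1/4}$ and the total failure probability is at most $L^{-200}\le M^{-20}$. This proves (1).

Fix $L_0$ large, and choose $t_0$ so that $H(L,t_0)$ holds for the finitely many $L\in[L_0,L_0^{10}]$. Any larger $M$ lies in $[L^9,L^{10}]$ for $L=\lfloor M^{1/9}\rfloor\ge L_0$. Iterate (1). The time increments sum to less than one, so $H(M,t_0+1)$ holds for all $M\ge L_0$. ∎

*Proof of Theorem 1.* A known path of length $d\ge3$ is shortened as soon as one of its $d-1$ two-step pairs rings. So $S_n$ is dominated by a sum of independent exponentials with rates $2,\dots,n-1$, and

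$$
\mathbb Ee^{S_n}\le\prod_{k=2}^{n-1}\frac k{k-1}\le n .
$$

For $n\ge L_0$, restart the process at time $t_*$. Monotonicity and Lemma 1 give $\mathbb Ee^{S_n}\le e^{t_*}(1+n^{-20}\cdot n)$. Hence $\tau_*:=\log\sup_n\mathbb Ee^{S_n}$ is finite.

If $(x,y)$ is joined by a source path of length $n\ge2$, monotonicity gives

$$
\mathbb P[(x,y)\notin G_\tau]\le\mathbb P[S_n+\xi>\tau]\le e^{-\tau}\,\mathbb Ee^{S_n}\le e^{\tau_*-\tau}.
$$

The lower bound holds because a pair outside $G_0$ is unknown until it rings. ∎

## B The critical budget

For $n\ge2$, the identity $T_n=S_n+\xi$ and a union bound over midpoints give

$$
p_n(\tau)=\int_0^\tau e^{-(\tau-t)}\,\mathbb P[S_n\le t]\,dt\le\int_0^\tau\sum_{k=1}^{n-1}p_k(t)p_{n-k}(t)\,dt.\tag{2}
$$

**Lemma 2.** *Let $\lambda>1$.*

- *(a) If $\chi(\lambda,\tau)<\infty$, then $\chi(\mu,\tau)<\infty$ for some $\mu>\lambda$. In particular, the nonincreasing function $\tau_c$ is right-continuous.*
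- *(b) If $\tau>\tau_c(\lambda)$, then $\sup_n\lambda^np_n(\tau)=\infty$.*
- *(c) $1/\lambda\le\tau_c(\lambda)\le\tau_*$, and $\lambda\tau_c(\lambda)\to1$ as $\lambda\to\infty$.*

*Proof.* (a) For $M<M'$ put

$$
\alpha=\sum_{n\le M}\mu^np_n(\tau),\qquad
\beta=\sum_{M/2<n\le M}\mu^np_n(\tau),\qquad
U(t)=\sum_{M<n\le M'}\mu^np_n(t).
$$

By (2), $U(t)\le\int_0^t(2\alpha\beta+2\alpha U+U^2)$ for $t\le\tau$. As long as $U\le1$, Grönwall's inequality gives $U\le2\alpha\beta\tau e^{(2\alpha+1)\tau}$. Choose $M$ large and then $\mu$ close to $\lambda$, so that $\alpha\le\chi(\lambda,\tau)+1$ and this bound is less than one. By continuity $U(\tau)<1$, for every $M'$.

(b) Take $\sigma\in(\tau_c,\tau)$. Since $\chi(\lambda,\sigma)=\infty$, we have $p_n(\sigma)\ge\lambda^{-n}n^{-2}$ for infinitely many $n$. By memorylessness, the times at which pairs on the path become known satisfy $T(i,i+1)=0$ and

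$$
T(i,j)=\min_{i<k<j}\max\{T(i,k),T(k,j)\}+\xi_{ij},
$$

with independent $\xi_{ij}\sim\mathrm{Exp}(1)$. So $T_n$ is obtained by taking minima and maxima of sums of distinct $\xi_{ij}$. Write $\xi_{ij}=|g_{ij}|^2/2$, with $g_{ij}$ standard Gaussian in $\mathbb R^2$. Then $\sqrt{2T_n}$ is a 1-Lipschitz function of $g$.

The Gaussian isoperimetric inequality (Borell, 1975) says that for 1-Lipschitz $f$ and $c>0$, the bound $\mathbb P[f\le s]\ge\Phi(x)$ implies $\mathbb P[f\le s+c]\ge\Phi(x+c)$. Apply it with $c=\sqrt{2\tau}-\sqrt{2\sigma}$ and $\Phi(x)=\lambda^{-n}n^{-2}$, so that $x\sim-\sqrt{2n\log\lambda}$. For $x<0$ we have $\Phi(x+c)\ge\Phi(x)e^{c|x|-c^2/2}$. Hence $\lambda^np_n(\tau)\ge n^{-2}e^{\Omega(\sqrt n)}$ along a subsequence.

(c) By (2), every partial sum $F(t)$ of $\chi(\lambda,t)$ satisfies $F(t)\le\lambda+\int_0^tF^2$. So $F(t)\le\lambda/(1-\lambda t)$ for $t<1/\lambda$, and $\tau_c\ge1/\lambda$. For $\tau>\tau_*$, Theorem 1 gives $\inf_np_n(\tau)>0$, so $\tau_c\le\tau_*$.

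For fixed $n$ we have $p_n(t)\sim t^{n-1}$ as $t\to0$, by induction on $n$. Indeed, each of the $n-1$ midpoints is available with probability asymptotic to $t^{n-2}$. Two midpoints together require at least $n-1$ distinct clocks to ring, which has probability $O(t^{n-1})$. Now use the equality in (2).

Given $\varepsilon\in(0,1)$, fix $n$ with $(1+\varepsilon)^{n-1}>8/\varepsilon$. Put $t_0=(1+\varepsilon)/\lambda$, $t_j=t_{j-1}+\varepsilon2^{-j}/\lambda$, and

$$
v_j=\varepsilon\,2^{-j-3}\lambda^{2^jn-1}p_{2^jn}(t_j).
$$

The inequality $p_{2m}(t+\delta)\ge(\delta/2)p_m(t)^2$ gives $v_j\ge v_{j-1}^2$. For large $\lambda$ we have $v_0>1$, so $v_j\to\infty$ and $\tau_c\le(1+2\varepsilon)/\lambda$. ∎

## C Below the critical budget

Fix $\tau<\tau_c$. By Lemma 2(a), choose $\lambda<\nu<\mu$ with $F:=\chi(\mu,\tau)<\infty$. Note that $F>1$.

**Derivations.** A *derivation* is a finite ordered binary tree whose nodes are labelled by pairs. An internal node $(a,c)$ has children $(a,b)$ and $(b,c)$. It also carries a ring time of $(a,c)$ in $[0,\tau]$, and these times increase strictly towards the root. The leaves, read from left to right, form a walk.

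Whenever a pair is first added to the memory, fix a midpoint that justifies it. This gives every known pair a derivation whose walk lies in $G_0$. The *size* of the pair is the number of distinct edges in this walk. It is at most the sum of the sizes of its two premises.

**Traces.** The *trace* of a walk is the list of its distinct edges in order of first traversal. An edge is *closing* if its head was visited before that traversal. A trace has *type* $(n,k)$ if it has $n$ edges, of which $k$ are closing. It then has $n+1-k$ vertices.

After the first traversal of a non-closing edge, the walk is at a new vertex, so its next edge is the next entry of the trace. This has two consequences.

First, there are at most $n^{3k}V^{n+1-k}$ traces of type $(n,k)$. To specify one, we name the vertices in order of first visit. For each closing edge we then give its position, its head, and the tail of the following entry.

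Second, deleting the closing edges splits the trace into $k+1$ possibly empty simple paths, which we call *ears*. The first traversal of each ear is contiguous in the walk. Different ears have different non-initial vertices, so the path processes on different ears use disjoint clocks.

Call a trace *realized* if it is the trace of some derivation. This event depends on the clocks alone.

**Lemma 3.** *For each $k$ there is a constant $C_k$ such that every trace of type $(n,k)$ is realized with probability at most $C_k\nu^{-n}$.*

*Proof.* Consider a derivation with this trace. The first traversal of an ear is an interval $I$ of leaves. The maximal subtrees whose leaves all lie in $I$ cut the ear into *pieces*. The endpoints of each piece form a pair known by time $\tau$ in the path process on that piece. Let $r=\lceil\gamma n\rceil$ for a small constant $\gamma>0$.

*Case 1: every ear has at most $2r$ pieces.* An ear of length $m$ admits such a cutting with probability at most

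$$
\sum_{j=0}^{2r}\ \sum_{m_1+\dots+m_j=m}\ \prod_{i=1}^jp_{m_i}(\tau)\le(2r+1)F^{2r}\mu^{-m}.
$$

The ears are independent and have total length $n-k$. So this case has probability at most $\big((2r+1)F^{2r}\big)^{k+1}\mu^{k-n}$. This is $O(\nu^{-n})$ if $\gamma=\gamma(k)$ is small enough.

*Case 2: some ear has more than $2r$ pieces.* By symmetry, suppose that at least $r+1$ of them are right children. The left sibling of such a piece begins before $I$, by maximality. It therefore strictly contains the preceding piece, if there is one, and ends at the same leaf. So the preceding piece is also a right child, and its parent lies within that sibling.

In particular, the first $r+1$ pieces are right children. Let their parents be labelled $(a_0,c_0),\dots,(a_r,c_r)$, with times $t_0<\dots<t_r$. For $i\ge1$, the left child of $(a_i,c_i)$ is $(a_i,c_{i-1})$. If $a_i\ne a_{i-1}$, this child is a proper ancestor of $(a_{i-1},c_{i-1})$, so it rings during $(t_{i-1},t_i)$. Thus, if the sequence $(a_i)$ changes value $s$ times, then $r+1+s$ specified pairs ring in a specified order.

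Any $j$ specified pairs, with repetitions allowed, ring in order by time $\tau$ with probability at most $\tau^j/j!$. There are at most $2^{n+1}$ choices for the $c_i$, and at most $\binom rs(n+1)^{s+1}$ for the $a_i$. Since $(r+1+s)!\ge r!\,r^s$, this case has probability at most

$$
2\cdot2^{n+1}\sum_{s=0}^r\binom rs\frac{(n+1)^{s+1}\tau^{r+1+s}}{(r+1+s)!}
\le2^{n+2}(n+1)\frac{\tau^{r+1}}{r!}\left(1+\frac{(n+1)\tau}r\right)^r .
$$

The right side is at most $e^{O(n)}/r!$, which is $O(\nu^{-n})$. ∎

*Proof of Theorem 2(1).* Let $X_n$ count the known pairs of size $n$ at time $\tau$. A trace with $n$ edges lies in $G_0$ with probability $(\lambda/V)^n$, independently of the clocks. It determines the start of its walk and leaves at most $n+1$ choices for the end. Hence

$$
\mathbb EX_n\le(n+1)V\lambda^n\sum_{k\ge0}\left(\frac{n^3}V\right)^k\min\{1,C_k\nu^{-n}\}.
$$

Let $N=\lceil2\log V/\log(\nu/\lambda)\rceil$, and fix a constant $k_0$ with $\lambda^{2N}\le V^{k_0-2}$ for large $V$. Splitting the sum at $k_0$ gives, uniformly in $n\le2N$,

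$$
\mathbb EX_n\le O\big(Vn(\lambda/\nu)^n\big)+V^{-2+o(1)}.
$$

So $\sum_{n\le N}\mathbb EX_n=O(V)$ and $\sum_{N<n\le2N}\mathbb EX_n=o(1)$. If any known pair has size above $N$, the first such pair has size at most $2N$. With high probability there is therefore none, and $|G_\tau|=O_{\mathbb P}(V)$.

Finally, take $\tau'\in(\tau,\tau_c)$. The pairs answerable at time $\tau$ ring during $(\tau,\tau']$ independently with a fixed positive probability, and those that ring are known at time $\tau'$. Since $|G_{\tau'}|=O_{\mathbb P}(V)$, there are $O_{\mathbb P}(V)$ answerable pairs. ∎

## D Above the critical budget

A *schedule* divides time into rounds. In the scheduled process, a pair is added at the end of a round if it rang during the round and was answerable at its start. The resulting memory is contained in that of the continuous process.

**Proposition 1.** *Let $\tau>\tau_c$ and $\varepsilon>0$. There is a schedule of total length at most $\tau$ after which $\mathbb E\,\mathsf{Ans}\ge\theta^2-\varepsilon$ for large $V$. It has at most $\log_2\log V+O(1)$ rounds, and its $i$-th round has length $O(4^{-i})$.*

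*Proof.* Assume $\varepsilon<\theta$. Fix $\sigma\in(\tau_c,\tau)$ and put $\delta=\min(1,\tau-\sigma)$. By Lemma 2(b), fix $n$ with $\lambda^np_n(\sigma)>64/\delta$.

Divide $[0,\sigma]$ into a constant number of equal rounds. Let $p$ be the probability that the scheduled path process knows $(0,n)$ at time $\sigma$. As the rounds get shorter, $p\to p_n(\sigma)$, because the finitely many rings eventually fall in distinct rounds. So we can fix these rounds and $\lambda'\in(1,\lambda)$ with

$$
(\lambda')^np>64/\delta,\qquad\theta(\lambda')>\theta-\varepsilon/4 .
$$

After time $\sigma$ we use *late rounds* $j=1,2,\dots$ of length $\delta4^{-j}$. It suffices to bound from below the probability that a fixed pair $(x,y)$ becomes answerable.

*Exploration.* Initially only $x$ and $y$ have been seen. To *expand* a vertex, reveal its source edges into a pool of exactly $\lceil\lambda'V/\lambda\rceil$ unseen vertices, and mark its children as seen. As long as $o(V)$ vertices have been seen, this explores a Galton–Watson tree with offspring law $\mathrm{Bin}(\lceil\lambda'V/\lambda\rceil,\lambda/V)$ and independent clocks. We compute in this tree, and we expand vertices only when needed.

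*Repeated squaring.* Let $A_0(u)$ be the set of descendants $v$, $n$ generations below $u$, for which the scheduled process on the path from $u$ to $v$ knows $(u,v)$ at time $\sigma$. Define

$$
A_j(u)=\Big\{w\in\bigcup_{v\in A_{j-1}(u)}A_{j-1}(v):\ (u,w)\text{ rings in late round }j\Big\}.
$$

After late round $j$, the pair $(u,w)$ is known for every $w\in A_j(u)$. The set $A_{j-1}(u)$ lies in a single generation and depends on nothing below it. So the sets $A_{j-1}(v)$ are disjoint and conditionally independent copies of it.

Let $m_j=\mathbb E|A_j(u)|$, and let $q_j\ge\delta4^{-j}/2$ be the probability of a ring in late round $j$. Then $m_j=q_jm_{j-1}^2$. The numbers $b_j=\delta4^{-j-2}m_j/2$ satisfy $b_0\ge2$ and $b_j\ge b_{j-1}^2$. Hence $m_j\ge2^{2^j}$.

The relative variances $\kappa_j=\operatorname{Var}|A_j(u)|/m_j^2$ satisfy

$$
\kappa_j\le\kappa_{j-1}(1+1/m_{j-1})+1/m_j .
$$

Since $\kappa_0$ is bounded uniformly in $V$, all the $\kappa_j$ are bounded by one constant $\kappa$.

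Let $c_j$ be the expected number of vertices seen while determining $A_j(u)$. Then $c_j\le(1+m_{j-1})c_{j-1}$, so $c_j/m_j\le(2/q_j)\,c_{j-1}/m_{j-1}$. Hence $c_j\le m_je^{O(j^2)}$.

*Reaching polynomial size.* Let $J$ be the first index with $m_J\ge V^{0.01}$. Then $m_J\le V^{0.02}$ and $J\le\log_2\log V+O(1)$. Choose $g\le60$ with $m_J^g\in[V^{0.6},V^{0.62}]$, and let $A(u)$ be the set obtained by applying $A_J$ successively $g$ times from $u$.

The size of $A(u)$ has mean $m_J^g$ and relative variance at most $2\kappa$. By the Paley–Zygmund inequality,

$$
\mathbb P\big[|A(u)|\ge V^{0.6}/2\big]\ge c:=\frac1{4(1+2\kappa)} .
$$

Determining $A(u)$ sees at most $V^{0.62+o(1)}$ vertices in expectation, and it leaves the members of $A(u)$ unexpanded.

Choose $M$ with $(1-c)^M<\varepsilon/8$. Choose $h$ so that, for large $V$, generation $h$ below $x$ has at least $M$ vertices with probability at least $\theta(\lambda')-\varepsilon/8$. Try $M$ of these vertices independently. With probability at least $\theta-\varepsilon/2$ we obtain a set $X$ of at least $V^{0.6}/2$ unexpanded vertices, each within $h+60$ known edges of $x$ after late round $J$.

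Run the same construction backwards from $y$, in an independent tree, to obtain a set $Y$. By Markov's inequality, the two explorations see $o(V)$ vertices with high probability. So both succeed in the corpus with probability at least $(\theta-\varepsilon/2)^2-o(1)$.

*Joining the two sides.* No source pair in $X\times Y$ has been examined. Each vertex of $Y$ therefore receives a source edge from $X$ independently with probability at least $V^{-0.4}/4$. With high probability this gives $V^{0.1}$ vertices $w$ with known paths

$$
x=u_0\to\dots\to u_r=w,\qquad w=v_0\to\dots\to v_s=y,\qquad r,s\le D:=h+61 .
$$

Use $2D$ further late rounds. Suppose that $(u_{r-2},w),\dots,(u_0,w)$ ring in successive rounds among the first $D$, and that $(w,v_2),\dots,(w,v_s)$ ring in successive rounds among the last $D$. Then $(x,y)$ is answerable.

These events are independent over $w$, because the first half uses only pairs with head $w$ and the second half only pairs with tail $w$. Each has probability at least $(\log V)^{-O(1)}$, so one of them occurs with high probability. Finally, $(\theta-\varepsilon/2)^2>\theta^2-\varepsilon$. ∎

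*Proof of Theorem 2(2) and (3).* Every answerable pair lies in $\mathcal R$, and $\mathbb E|\mathcal R|=(\theta^2+o(1))V^2$. Since $\varepsilon$ is arbitrary in Proposition 1, the expected number of unanswerable pairs of $\mathcal R$ is $o(V^2)$. This proves (2).

For (3), the case $\tau<\tau_c$ follows from (1). Let $\tau\ge\tau_c$, and let $\gamma>0$ be small. A pair known at time $\tau$ was either known at time $\tau_c-\gamma$, or lies in $\mathcal R$ and rings during $(\tau_c-\gamma,\tau]$. In the other direction, a pair that is answerable at time $\tau_c+\gamma$ and rings during $(\tau_c+\gamma,\tau]$ is known at time $\tau$. Apply (1), (2) and the law of large numbers, and let $\gamma\to0$.

The remaining assertions are Lemma 2(c). ∎

## E Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Mark each ring independently with probability $\eta$. A marked ring adds its pair unconditionally.

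(1) Let $H$ be the set of pairs with a marked ring by time $\tau$. The memory lies between two noiseless processes driven by the unmarked rings, one started from $G_0$ and one from $G_0\cup H$. The unmarked rings have rate $1-\eta\to1$ and are independent of $H$.

For any fixed $\gamma>0$ and large $V$, the graph $G_0\cup H$ is dominated by the random corpus with parameter $\lambda+\gamma$. Now $\theta$ is continuous and $\tau_c$ is right-continuous. So, letting $\gamma\to0$, both processes have the limiting density in Theorem 2(3). The smaller one lies in $\mathcal R$, which gives both claims.

(2) For any fixed $\Lambda$ and large $V$, the pairs marked by time $\tau/2$ dominate the random corpus with parameter $\Lambda$. They are independent of the later rings. For large $\Lambda$ we have $\tau_c(\Lambda)<\tau/2$, by Lemma 2(c). Theorem 2(2) then gives $\mathsf{Ans}(\tau)\ge\theta(\Lambda)^2-o_{\mathbb P}(1)$. Let $\Lambda\to\infty$. ∎

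*Proof of Theorem 4.* If only answerable pairs are accepted, a pair that is answerable at the start of round $i$ has source distance at most $2^i$. The expected number of such pairs is at most

$$
V\sum_{d\le2^i}\lambda^d=O\big(V\lambda^{2^i}\big).\tag{3}
$$

This is of order $V^2$ only if $i\ge\log_2\log V-O(1)$, which proves the converse.

For the procedure we use Wald's (1945) sequential test. Put $\rho=\eta/(1-\eta)$ and $m=\lceil3\log V/\log(1/\rho)\rceil$. On each prompt, repeat the call and track the number of positive replies minus the number of negative replies. Reject when this reaches $-1$, and accept when it reaches $m$. The gambler's ruin formulas give the following.

- An unanswerable pair is accepted with probability at most $\rho^m\le V^{-3}$. It uses at most $1/(1-2\eta)$ calls in expectation.
- An answerable pair is accepted with probability $a=(1-\rho)/(1-\rho^{m+1})\ge1-2\eta$. It uses $O(\log V)$ calls in expectation.

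Run the schedule of Proposition 1 with every round stretched by the factor $1/a$. The expected number of prompts is at most $\tau V^2/a$, so some unanswerable pair is accepted with probability $O(1/V)$. Until that happens, Poisson thinning couples the memory exactly with the noiseless scheduled process. This gives the claims about the final memory and the number of rounds.

It remains to count calls. Unanswerable prompts use at most $\tau V^2/(1-2\eta)^2$ calls in expectation. For answerable prompts, consider first the noiseless process. By (3), the rounds with $\lambda^{2^i}\le\sqrt V$ contain $O(V^{3/2})$ of them in expectation. The remaining rounds have total length $O(\log^{-2}V)$, so they contain $O(V^2/\log^2V)$ prompts in all. Answerable prompts therefore use $O(V^2/\log V)$ calls. A failure of the coupling adds at most $O(1/V)\cdot O(V^2\log V)$ calls in expectation. Both terms are $o(V^2)$. ∎
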